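# MODEL SELECTION FROM SHORT DEPLOYMENT LOGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations of deployments can leave logs with exactly the same law and still call for different systems. Deployment-aware selection integrates a system's risk profile over a population of task mixtures, but a log shows only a few queries from each deployment. We determine how well that integral can be learned. With $T$ tasks, $m$ configurations and $N$ sessions of $t$ queries, put $L=\min\{T,\log 2m\}$ and $H=\min\{t,\log 3N\}$. The minimax estimation error and the minimax selection regret are both of order

$$\frac1{\sqrt N}+\min\Big\{1,\sqrt{L/t}\Big\}\cdot\min\Big\{1,\sqrt{T/H}\Big\}.$$

The upper bound holds for all parameters. The lower bound holds whenever $\min\{T,H\}$ is at most a fixed power of $\log 2m$, and no logarithmic factor is lost. In that range, scoring each session at its own empirical mixture is optimal unless sessions are longer than the number of tasks *and* their number is exponential in it. The quadratic saving in session length that pooling gives for two tasks disappears when tasks are many, even with unlimited logs.

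## 1 Introduction

A provider must ship either one static model or a stack that each customer can tune. The stack is worth its overhead only if customers differ in ways the tuning can exploit. The provider has benchmarked both on every task, and holds millions of logged sessions, each a few queries long. Pooling the sessions erases the differences between customers. Taking each session at face value mistakes sampling noise for differences, and so flatters the stack.

Anonymous (2026) identifies what the provider should compute. A system has a *risk profile* $r(\omega)$, its best achievable risk at task mixture $\omega$, and candidates should be ranked by

$$\Phi_\mu(r)=\int r\,d\mu, \tag{1}$$

where $\mu$ is the population of deployments. That paper recommends eliciting $\mu$ from logs when possible. Its own study of Arena traffic had to fall back on language markets, because the median session held one vote, and it closes by locating the difficulty in naming the operating condition. Yet (1) does not ask for any individual condition. It asks for an average over many.

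*Can enough short sessions determine the integral when no session determines its own condition?*

For two tasks they help a great deal. Estimating one coin's bias to within $\varepsilon$ takes about $\varepsilon^{-2}$ tosses. The distribution of biases over many coins can be learned from about $\varepsilon^{-1}$ tosses of each (Li et al., 2015; Tian et al., 2017; Vinayak et al., 2019). We inherit from this literature the pairing of polynomial approximation with moment matching, which goes back at least to Lepski et al. (1999). The profile itself descends from cost curves (Drummond and Holte, 2006). What we add is the joint dependence on tasks, configurations, session length and log size. It shows that **with many tasks, integrating over conditions is as hard as naming them**. The results fall into three parts.

**1. The exact rate (Section 2).** Theorem 1 gives the minimax error of (1), and the minimax regret of choosing between two systems, up to constant factors.

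**2. When pooling pays (Section 3).** Every profile is within $O(\sqrt{TL}/D)$ of a polynomial of degree $D$, once $D$ exceeds a multiple of $T$ (Theorem 2). Such polynomials have unbiased estimators of controlled variance (Proposition 1).

**3. What unlimited logs miss (Section 4).** We construct two populations that logs cannot separate and that reverse the choice between a stack and a static model (Theorem 3). When $L\le t\le T$, their risks differ by a constant fraction of the worst-case bias of the naive estimate.

## 2 The Logs, and the Exact Rate

**Profiles and sessions.** Fix integers $T,m\ge2$ and $t,N\ge1$, and let $\Omega=\Delta^{T-1}$ be the simplex of task mixtures. A configuration is a vector $a\in[0,1]^T$ of per-task risks. Write $\mathcal R(T,m)$ for the set of profiles

$$r(\omega)=\min_{j\le m}\langle a_j,\omega\rangle .$$

A static system has all $a_j$ equal. A stack with $k$ binary switches has $m=2^k$.

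A *session* draws $\omega$ from an unknown probability measure $\mu$ on $\Omega$, then records $t$ independent task labels drawn from $\omega$. A *log* is $N$ independent sessions. The evaluator knows the profiles and sees the log. Its minimax estimation error and selection regret are

$$\mathcal E=\sup_{r}\inf_{\hat\Phi}\sup_\mu \mathbb E\big|\hat\Phi-\Phi_\mu(r)\big|,\qquad 
\mathcal S=\sup_{r_1,r_2}\inf_{\hat k}\sup_\mu \mathbb E\Big[\Phi_\mu(r_{\hat k})-\min_{k}\Phi_\mu(r_k)\Big].$$

Profiles range over $\mathcal R(T,m)$, and procedures may be randomized. Choosing the smaller estimate gives $\mathcal S\le2\mathcal E$.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. The positive constants $c,C$ may change from line to line. Throughout,

$$L=\min\{T,\log2m\},\qquad H=\min\{t,\log3N\},\qquad B=\min\Big\{1,\sqrt{\tfrac Lt}\Big\}\min\Big\{1,\sqrt{\tfrac TH}\Big\}.$$

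**Naming the condition.** The *plug-in rule* replaces each session's $\omega$ by its empirical mixture $\hat\omega$ and averages $r(\hat\omega)$ over the log.

**Lemma 1 (Plug-in).** *For every $\omega$, $0\le r(\omega)-\mathbb E\,r(\hat\omega)\le\sqrt{L/t}$. The configuration that is best at $\hat\omega$ has expected risk at most $r(\omega)+\sqrt{L/t}$ at $\omega$.*

*Proof.* Let $V=\max_j\langle a_j,\omega-\hat\omega\rangle$. Hoeffding's lemma gives $\mathbb EV\le\sqrt{(\log m)/(2t)}$. Also $\mathbb EV\le\frac12\mathbb E\|\omega-\hat\omega\|_1\le\frac12\sqrt{T/t}$. If $\hat\jmath$ is best at $\hat\omega$, then $r(\omega)\le\langle a_{\hat\jmath},\omega\rangle\le r(\hat\omega)+V$. Concavity gives $\mathbb E\,r(\hat\omega)\le r(\omega)$, and both claims follow. □

**Theorem 1 (The minimax rate).**

*(a) For all $T,m,t,N$, we have $\mathcal S\le2\mathcal E\le C\,(N^{-1/2}+B)$, with $C$ absolute.*

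*(b) For every $A\ge1$ there is $c_A>0$ such that $2\mathcal E\ge\mathcal S\ge c_A(N^{-1/2}+B)$ whenever*

$$\min\{T,\ t,\ \log3N\}\le(\log2m)^A. \tag{2}$$

Condition (2) asks that the number of switches be at least a fixed power of the *smallest* of $T$, $t$ and $\log 3N$. It covers unrestricted configuration sets. It also covers each fixed $T$, for all $m,t,N$. Table 1 spells out the rate.

**Table 1: The cost of short sessions.**

| Regime | $B$ | A rate-optimal procedure |
|---|---|---|
| $t\le L$ | $1$ | any |
| $t\ge L$, and $t\le T$ or $\log 3N\le T$ | $\sqrt{L/t}$ | plug-in |
| $T\le\log3N\le t$ | $\sqrt{TL/(t\log3N)}$ | polynomial (Section 3) |
| $T\le t\le\log3N$ | $\sqrt{TL}/t$ | polynomial (Section 3) |

Within the range (2), unlimited logs reach a small error $\varepsilon$ at session length of order $\min\{L/\varepsilon^2,\ \sqrt{TL}/\varepsilon\}$. When $T\ge L/\varepsilon^2$, the plug-in rule already succeeds at that length with $O(\varepsilon^{-2})$ sessions. No further logging shortens the required sessions by more than a constant factor.

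## 3 When Pooling Sessions Pays

The functions of $\omega$ that one session estimates without bias are the polynomials of degree at most $t$. So the first question is how well polynomials approximate a profile.

**Theorem 2 (Approximating a profile).** *There are absolute constants $C_0\ge 1$ and $C$ such that, for every $r\in\mathcal R(T,m)$ and every integer $D\ge C_0T$, some polynomial $P$ of degree at most $D$ satisfies*

$$\|P-r\|_\infty\le C\sqrt{TL}/D .$$

A Lipschitz condition alone gives $T/D$ (Newman and Shapiro, 1964). The improvement comes from smoothing in a random direction, of which $m$ configurations see only a fraction $\sqrt{L/T}$. The smoothing also pulls every mixture toward the uniform one. We use a kernel concentrated on a thin shell, so that this pull is almost deterministic and can be undone (Appendix B.1).

**Proposition 1 (Estimating a polynomial).** *Let $P$ have degree at most $D$, where $2\le D\le t/2$. Some statistic of one session has, for every $\omega$, conditional mean $P(\omega)$ and conditional standard deviation at most*

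$$C\,\frac D{\sqrt t}\,\exp\Big(T+\frac{2D^2}t\Big)\,\|P\|_\infty .$$

The proof is in Appendix B.2. A log can therefore afford degree about $\sqrt{tH}$, provided $H$ exceeds a multiple of $T$.

*Proof of Theorem 1(a).* Let $C_1\ge8$ be a large constant. The plug-in rule has error at most $\min\{1,\sqrt{L/t}\}+N^{-1/2}$. This suffices if $H\le C_1T$ or $t\ge NT$. Assume neither holds, so that $B=\sqrt{TL/(tH)}$.

Put $D_j=2^j\lceil C_0T\rceil$, and let $n$ be the largest index with $D_n\le\sqrt{tH}/4$. It exists because $\sqrt{tH}\ge H>C_1T$, and $D_n\le t/4$. Let $P_j$ be the polynomial of Theorem 2 for degree $D_j$, and let $P_{-1}=0$. Then

$$\|P_n-r\|_\infty\le CB,\qquad \|P_j-P_{j-1}\|_\infty\le CT/D_j\quad(0\le j\le n).$$

Apply Proposition 1 to each difference and add the statistics. The sum has conditional mean $P_n(\omega)$ and conditional standard deviation at most

$$C(n+1)\,T\,t^{-1/2}e^{T+H/8}\ \le\ C\,t^{-1/2}N^{1/4}\log^2(3N).$$

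Here we used $8T\le H\le\log3N$ and $n+1\le C\log t\le C\log 3N$. Its average over the log has expected error at most

$$CB+CN^{-1/2}+Ct^{-1/2}N^{-1/4}\log^2(3N).$$

The last term is at most $C(t\log3N)^{-1/2}\le CB$. □

## 4 What Unlimited Logs Miss

**Theorem 3 (Indistinguishable populations).** *Assume (2). There are a profile $r\in\mathcal R(T,m)$ and populations $\mu_0,\mu_1$ with the same barycentre such that*

$$\Phi_{\mu_0}(r)-\Phi_{\mu_1}(r)\ge c_AB,$$

*while the two laws of the log are within $1/10$ in total variation. If $t\le\log3N$, the two laws of a session are identical.*

The shared barycentre makes this relevant to the collapse boundary of Anonymous (2026). The whole gap lies in the difference between integrating the profile and scoring it at the average condition. An evaluator can know a profile's curvature exactly and still be unable to learn from logs what that curvature is worth.

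*Proof of Theorem 1(b).* Compare $r$ with a static system whose constant risk is midway between $\Phi_{\mu_0}(r)$ and $\Phi_{\mu_1}(r)$. Under one of the two populations, any rule chooses wrongly with probability at least $9/20$. A wrong choice costs at least $c_AB/2$.

For the term $N^{-1/2}$, compare $r_1(\omega)=\omega_1$ with $r_2=1/2$. Put mass $\frac12\pm\frac1{8\sqrt N}$ on the first vertex of $\Omega$ and the rest on the second. By Pinsker's inequality the two laws of the log are within $1/2$, and the same argument applies. □

**The construction.** When $L$ is comparable to $T$, one can match moments coordinate by coordinate and give each coordinate its own switch. When $L$ is much smaller, a configuration has too few bits for that. Instead we hide a short pattern in a long random string. No small constant fraction of the string reveals which population it came from, yet one configuration out of $e^{O(L)}$ profits when the pattern is present. Bits are then turned into angles, and angles into square roots of task probabilities. Appendix C gives these steps, each of which loses only a constant factor.

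**Corollary 1 (Best polynomial approximation).** *If $\min\{T,t\}\le(\log2m)^A$, then, up to factors depending only on $A$,*

$$\sup_{r\in\mathcal R(T,m)}\ \inf_{\deg P\le t}\|P-r\|_\infty\ \asymp\ \min\Big\{1,\ \sqrt{\frac Lt},\ \frac{\sqrt{TL}}t\Big\}.$$

*Proof.* For the upper bound use the polynomial $\omega\mapsto\mathbb E\,r(\hat\omega)$ when $t<C_0T$, and Theorem 2 otherwise. For the lower bound apply Theorem 3 with $N\ge e^t$. Populations with identical session laws give equal integrals to every polynomial of degree at most $t$. □

The profile credits each deployer with knowing its own condition. The obstruction survives without that assumption.

**Corollary 2 (Deployers who must learn).** *Let $\tilde r(\omega)$ be the expected risk of a deployer that sees $t'$ queries and adopts the empirically best configuration. For a suitable constant $C_A$, Theorem 3 holds with $\tilde r$ in place of $r$ and half the gap whenever*

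$$t'\ge C_A\max\{t,L\}\max\{1,H/T\}.$$

*Proof.* The hypothesis says $t'\ge C_AL/B^2$. Lemma 1 gives $0\le\tilde r-r\le B/\sqrt{C_A}$. Take $C_A=4/c_A^2$. □

So for $L\le t\le T$, sessions of length $t$ leave an uncertainty of order $\sqrt{L/t}$ about a deployer who has seen only a constant multiple of $t$ queries.

**Remark 1 (Votes and outcomes).** Suppose each query also carries votes or outcomes generated from its task label by a known mechanism, which the evaluator may choose adaptively. The evaluator could simulate these from the labels, so the lower bounds are unchanged.

Outside (2), the exponent $1/2$ persists with polynomially many configurations (Appendix C.5).

**Proposition 2 (Smaller configuration sets).** *For every $\gamma>0$ there are $c,C>0$ such that, if $T,m\ge Ct^C$, then $\mathcal S\ge c\,t^{-1/2-\gamma}$ for every $N$.*

## 5 Discussion

The number of tasks decides whether a large log can compensate for short sessions. With a handful of tasks it can, and the error falls from $t^{-1/2}$ toward $t^{-1}$. With many tasks and a richly configurable stack, the plug-in rule is already optimal, and the remedy is to observe each deployment for longer.

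**Scope of the claims.** The rates are worst cases over profiles and populations. A particular stack, or a parametric model of the population, can be easier. Profiles are taken as known, the constants are not optimized, and we make no claim about the running time of the polynomial estimator.

Some hypothesis like (2) is necessary. For $m=2$ a profile is an affine function minus the absolute value of another, and Jackson's theorem approximates it to within $O(1/t)$ for every $T$. We do not determine the exact rate for every $m$ between that case and (2).

## AI Use Statement

The results and text were produced by an AI system (Claude). The paper reports no experiments.

## A Related Work

**Populations of parameters.** For $T=2$, Li et al. (2015) and Tian et al. (2017) learn $\mu$ in Wasserstein distance at rate $1/t$, given enough sessions. Vinayak et al. (2019) obtain the sharp rate $\max\{1/t,\,(t\log N)^{-1/2}\}$ for $t$ up to a power of $N$. Our term $B$ reduces to this at $T=2$. Li et al. also treat populations supported on a $k$-dimensional subspace, with sessions of length about $k^{11}/\varepsilon^{10}$. These works estimate the whole measure, so the number of configurations plays no part in them.

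**Nonsmooth functionals.** Lepski et al. (1999) and Cai and Low (2011) estimate averages of absolute values under Gaussian noise. Koch et al. (2026) obtain minimax rates for the optimal value of many binary decisions with weak signals. In each case the latent parameter of a unit is a scalar. Polyanskiy and Wu (2019) characterize minimax risks of linear functionals of a mixing measure through a modulus of continuity, which must then be evaluated for each problem.

**What the proofs borrow.** Squared polynomial kernels on the sphere are due to Newman and Shapiro (1964); see also Fang and Fawzi (2021). Proposition 1 is a multivariate counterpart of the Bernstein-coefficient bound of Vinayak et al. (2019). The lower bound uses a theorem of Sherstov (2022), which follows work of Bun and Thaler (2017), and a theorem of Kashin (1977). Both are stated below. Reading approximate degree as indistinguishability follows Bogdanov et al. (2016). Secret sharing by random codes is standard (Chen et al., 2007), and random committees go back to Bracha (1987). Expanding a tensor power of square-root probabilities is a familiar device from quantum information.

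## B Proofs for Section 3

For a vector $x$, write $x^2$ for the vector of squared coordinates.

### B.1 Approximating a profile (Theorem 2)

Assume $T\ge4$. Otherwise add unused tasks and restrict to a face.

*Step 1 (a kernel on a thin shell).* Fix a unit vector $x\in\mathbb R^T$. Let $Z_k$ be the orthonormal polynomials for the law of $\langle x,y\rangle$, with $y$ uniform on the unit sphere. These Gegenbauer polynomials satisfy $sZ_k=\alpha_{k+1}Z_{k+1}+\alpha_kZ_{k-1}$, where $\alpha_k>0$ and

$$4\alpha_k^2=1-\frac{\lambda(\lambda-1)}{(k+\lambda)(k+\lambda-1)},\qquad\lambda=\frac T2-1 .$$

For $D/2\le k\le D+1$ and $C_0$ large, this gives

$$0\le1-2\alpha_k\le T^2/D^2,\qquad|\alpha_k-\alpha_D|\le CT^2|k-D|/D^3 .$$

Let $W=\lfloor D/\sqrt T\rfloor$, so $2\le W\le D/2$. Put $c_k=\sqrt{2/W}\,\sin(\pi(D-k)/W)$ for $D-W\le k\le D$, and $c_k=0$ otherwise. Then

$$\sum_k c_k^2=1,\qquad \sum_k c_kc_{k-1}=\cos\frac\pi W,\qquad \sum_k(c_k-c_{k-1})^2\le\frac{\pi^2}{W^2}.$$

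Set $p=\sum_k c_kZ_k$. Draw $y$ with density $p(\langle x,y\rangle)^2$ relative to the uniform probability measure, and let $S=\langle x,y\rangle$. By the recurrence,

$$\mathbb ES=2\sum_k\alpha_kc_kc_{k-1}\ge(1-T^2/D^2)\cos(\pi/W)\ge1-CT^2/D^2 .$$

Hence, for $C_0$ large,

$$\beta:=\mathbb E(1-S^2)\le 2(1-\mathbb ES)\le CT^2/D^2\le1/2. \tag{3}$$

The coefficient of $Z_k$ in $(s-2\alpha_D)p(s)$ is $\alpha_kc_{k-1}+\alpha_{k+1}c_{k+1}-2\alpha_Dc_k$. By Parseval's identity and the bounds above,

$$\big(\mathbb E(S-2\alpha_D)^2\big)^{1/2}\le\frac\pi W+\frac{CT^2W}{D^3}\le\frac{C\sqrt T}D .$$

Since $|S|\le1$ and $2\alpha_D\le1$, it follows that

$$\mathbb E\,|S^2-(1-\beta)|\le C\sqrt T/D. \tag{4}$$

*Step 2 (undoing the pull).* Let $\bar a_j$ be the mean of the entries of $a_j$, and define

$$f(y)=\min_j\frac{\langle a_j,y^2\rangle-\beta\bar a_j}{1-\beta}.$$

Neither $\beta$ nor $f$ depends on $x$. Write $y=Sx+\sqrt{1-S^2}\,u$. Then $u$ is uniform on the unit sphere of $x^\perp$ and independent of $S$. For each configuration $a$,

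$$\begin{aligned}\langle a,y^2\rangle-\beta\bar a-(1-\beta)\langle a,x^2\rangle
={}&\big(S^2-(1-\beta)\big)\big(\langle a,x^2\rangle-\bar a\big)\\
&+2S\sqrt{1-S^2}\,\sum_ia_ix_iu_i+(1-S^2)\big(\langle a,u^2\rangle-\bar a\big).\end{aligned} \tag{5}$$

The functions $\sum_ia_ix_iu_i$ and $\langle a,u^2\rangle-\bar a$ are 2-Lipschitz in $u$ and bounded by 1. The first has mean zero. The second has mean at most $1/(T-1)$ in absolute value, because $\mathbb Eu_i^2=(1-x_i^2)/(T-1)$.

By Lévy's concentration inequality, both are sub-Gaussian about their means with parameter $C/\sqrt T$. Their expected maximum absolute value over $m$ configurations is therefore at most $\min\{1,C\sqrt{(\log2m)/T}\}\le C\sqrt{L/T}$. Combining this with (3), (4) and (5),

$$\mathbb E\,|f(y)-r(x^2)|\le\frac{C\sqrt T}D+C\sqrt\beta\,\sqrt{\frac LT}\le\frac{C\sqrt{TL}}D .$$

*Step 3 (the polynomial).* The function $x\mapsto\int p(\langle x,y\rangle)^2f(y)\,dy$ is a polynomial of degree at most $2D$ on $\mathbb R^T$. It is even in each coordinate, because $f$ is. So it equals $P(x^2)$ with $\deg P\le D$. Every $\omega\in\Omega$ is $x^2$ for some unit vector $x$, and Step 2 bounds $|P(\omega)-r(\omega)|$. □

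### B.2 Estimating a polynomial (Proposition 1)

Normalize $\|P\|_\infty=1$. Multiplying its terms by powers of $\sum_i\omega_i$, write $P(w)=\sum_\kappa p_\kappa w^\kappa$ as a homogeneous polynomial of degree $D$.

*Step 1 (growth at complex points).* We use the classical inequality

$$|P(z^2)|\le(\|u\|+\|v\|)^{2D}\qquad(z=u+\mathrm iv,\ \ u,v\in\mathbb R^T). \tag{6}$$

To prove it, assume by continuity that $u,v$ are linearly independent. For real $\zeta$ we have $\|u+\zeta v\|=\|v\|\,|\zeta-\zeta_0|$, where $\operatorname{Im}\zeta_0<0$ and $|\zeta_0|=\|u\|/\|v\|$. The function $P((u+\zeta v)^2)/(\zeta-\zeta_0)^{2D}$ is bounded and holomorphic in the upper half-plane. By homogeneity its modulus is at most $\|v\|^{2D}$ on the real line. The maximum principle at $\zeta=\mathrm i$ gives (6).

*Step 2 (a bounded statistic).* Let $X_1,\dots,X_T$ be the session's task counts, and let $(n)_k$ denote the falling factorial. The statistic

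$$\hat P=\frac1{(t)_D}\sum_\kappa p_\kappa\prod_i(X_i)_{\kappa_i}$$

has mean $P(\omega)$. With the convention $0^0=1$, Cauchy's formula gives, for every integer $n\ge0$,

$$(n)_k=\frac{n!}{n^n}\int_{-\pi}^\pi w^ke^{w}e^{-\mathrm in\phi}\,\frac{d\phi}{2\pi},\qquad w=ne^{\mathrm i\phi}.$$

Apply this in each coordinate, with $w_i=X_ie^{\mathrm i\phi_i}$, and put $s^2=\sum_iX_i\sin^2(\phi_i/2)$ with $s\ge0$. Then $|e^{\sum_i w_i}|=e^{t-2s^2}$. By (6) with $z_i=\sqrt{X_i}\,e^{\mathrm i\phi_i/2}$,

$$|P(w)|\le(\sqrt t+s)^{2D}\le t^De^{2Ds/\sqrt t}\le t^De^{D^2/t+s^2}.$$

Therefore

$$|\hat P|\le\frac{t^D}{(t)_D}\,e^{D^2/t}\prod_i\left[\frac{X_i!\,e^{X_i}}{X_i^{X_i}}\int_{-\pi}^\pi e^{-X_i\sin^2(\phi/2)}\frac{d\phi}{2\pi}\right].$$

A bracket equals 1 when $X_i=0$. Otherwise the inequalities $n!\le e\sqrt n\,(n/e)^n$ and $|\sin(\phi/2)|\ge|\phi|/\pi$ bound it by $e\sqrt\pi/2<e$. Also $t^D/(t)_D\le e^{D^2/t}$, because $D\le t/2$. Hence

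$$|\hat P|\le\exp(T+2D^2/t).$$

*Step 3 (low degrees).* If $D^2\ge t$, this bound proves the proposition. If $D^2<t$, take $\lfloor t/D^2\rfloor$ disjoint pieces of the session, each of length $D^2\ge2D$. Each piece gives an unbiased statistic bounded by $e^{T+2}$. These are independent given $\omega$, so their average has standard deviation at most $\sqrt2\,e^{T+2}D/\sqrt t$. □

## C Proofs for Section 4

We use two published results.

**Sherstov's theorem** (Sherstov, 2022, Theorem 1.1). *For each $\eta>0$ there are $w$ and $c>0$ such that, for all large $M$, some $F:\{0,1\}^M\to\{0,1\}$ has two properties. It is a disjunction of terms, each a conjunction of at most $w$ literals. No polynomial of degree at most $q=\lfloor cM^{1-\eta}\rfloor$ approximates it pointwise within $1/3$.*

By linear programming duality, some function of $\ell_1$ norm one is orthogonal to all polynomials of degree at most $q$ and has inner product above $1/3$ with $F$. Doubling its negative and positive parts gives two distributions on $\{0,1\}^M$. They agree on every $q$ variables, and the probability of $F=1$ is larger by at least $2/3$ under the second. We call them the *source distributions*.

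**Kashin's theorem** (Kashin, 1977). *There is an absolute $\kappa\in(0,1]$ such that, for every $n$, some linear isometry $U:\mathbb R^n\to\mathbb R^{2n}$ satisfies $\|Ux\|_1\ge\kappa\sqrt{2n}\,\|x\|$ for all $x$.*

### C.1 Hiding a pattern

Fix $\delta=1/50$.

**Lemma 2 (Secret sharing).** *For integers $b\ge40$ and $0\le s\le b/4$, there is a randomized encoding of $s$ bits into $b$ bits with two properties. Any set of at most $\delta b$ output bits is uniform, whatever the message. Encodings of different messages always differ in more than $\delta b$ places.*

*Proof.* Over $\mathbb F_2$, encode $x$ as $Gx+G'\xi$, with $\xi$ uniform of length $\lfloor b/4\rfloor$. Choose the matrices $G,G'$ uniformly at random. At most $2^{0.15b}$ vectors have weight at most $\delta b$.

The first property can fail only if a nonzero such vector is orthogonal to all columns of $G'$. This has probability at most $2^{0.15b-\lfloor b/4\rfloor}\le1/8$. The second can fail only if a nonzero pair $(x,\xi)$ maps to such a vector. This has probability at most $2^{b/2+0.15b-b}\le1/8$. Fix matrices for which neither happens. □

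A *pattern* is a pair $(S,z^*)$ with $S\subseteq\{1,\dots,d\}$ and $z^*\in\{0,1\}^S$. A string $z\in\{0,1\}^d$ *matches* it if $z_S=z^*$.

**Lemma 3 (Hidden patterns).** *For $\gamma\in(0,1)$ there are $c_2\in(0,1)$ and $C_2\ge1$ with the following property. For integers $d\ge C_2$ and $d^\gamma\le\ell\le d$, there are distributions $\pi_0,\pi_1$ on $\{0,1\}^d$ and a family of patterns such that:*

*(i) all the sets $S$ have one size $s\le\ell$, and at most $d^{C_2}$ distinct sets occur;*

*(ii) $\pi_0$ and $\pi_1$ agree on every set of at most $c_2d$ coordinates;*

*(iii) each string in either support matches some pattern, or differs from every pattern in at least $c_2\ell$ places;*

*(iv) the probability of a match is larger by at least $1/2$ under $\pi_1$ than under $\pi_0$.*

*Proof.* Throughout, $d$ is large in terms of $\gamma$. Apply Sherstov's theorem with $\eta=\gamma/4$ and $M=\lfloor d^{1-\gamma/4}\rfloor$, so that $q\ge cd^{1-\gamma/2}$. Put

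$$k=\lceil2\delta^{-2}\log d\rceil,\qquad b=\lfloor\ell/(wk)\rfloor,\qquad g=w\lfloor d/\ell\rfloor .$$

Form $k$ groups of $g$ blocks, each block holding $b$ coordinates. Then

$$b\ge\frac{\ell}{2wk}\ge40,\qquad \frac d4\le kgb\le d,\qquad kg\le kwd^{1-\gamma}\le q .$$

*Step 1 (committees).* Independently for each of the $M$ variables and each group, assign the variable to a uniformly random block of that group. A set $\mathcal B$ of blocks *exposes* a variable if it contains more than $\delta k$ of that variable's blocks. We claim that some assignment has both of these properties:

- each block receives at most $b/4$ variables;
- each set of at most $\delta kg/2$ blocks exposes fewer than $kg$ variables.

The mean load of a block is $M/g\le2\ell d^{-\gamma/4}\le b/24$. By the Chernoff bound, the first property fails with probability at most $kg\,2^{-b/4}=o(1)$.

For the second, fix $\mathcal B$ with $|\mathcal B|\le\delta kg/2$. The number of a variable's blocks in $\mathcal B$ is a sum of $k$ independent indicators, with mean at most $\delta k/2$. By Hoeffding's inequality the variable is exposed with probability at most $e^{-\delta^2k/2}\le1/M$. So $kg$ or more variables are exposed with probability at most $\binom M{kg}M^{-kg}\le1/(kg)!$. A union bound over $\mathcal B$ gives $2^{kg}/(kg)!=o(1)$. Fix an assignment with both properties.

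*Step 2 (encoding).* Draw $y$ from a source distribution. Use Lemma 2 to encode each bit $y_i$ into $k$ *shares*, and send one share to each of its blocks. In each block, use Lemma 2 again to encode the received shares into $b$ bits. All encodings use independent randomness. Pad with zeros to obtain $z\in\{0,1\}^d$. The two source distributions give $\pi_0$ and $\pi_1$.

*Step 3 (property (ii)).* Let $I$ be a set of at most $\delta^2kgb/2$ coordinates, ignoring the padding. Let $\mathcal B$ consist of the blocks that contain more than $\delta b$ of them. Then $|\mathcal B|\le\delta kg/2$.

Given all the shares, the bits of $z_I$ outside $\mathcal B$ are uniform and independent of those inside. The bits inside are a randomized function of the shares sent to $\mathcal B$. Given $y$, the shares of different variables are independent, and those that an unexposed variable sends to $\mathcal B$ are uniform. So the law of $z_I$ given $y$ depends only on the exposed variables. There are at most $q$ of these, and the source distributions agree on them. Since $kgb\ge d/4$, this proves (ii).

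*Step 4 (the patterns).* For each term of $F$, choose exactly $wk$ blocks that include all blocks of its variables. This is possible because $g\ge w$. Let $S$ be their set of coordinates, so $s=wkb\le\ell$. Take as patterns the restrictions to $S$ of all possible encodings of inputs that satisfy the term. There are at most $(2M+1)^w$ distinct terms, which gives (i).

If $F(y)=1$, then $z$ matches a pattern. Suppose $F(y)=0$, and consider a pattern that comes from an input $y'$ satisfying some term. Then $y$ and $y'$ differ at a variable of that term. Its two share vectors differ in more than $\delta k$ blocks, all inside $S$. In each of those blocks the encodings differ in more than $\delta b$ bits. So $z$ differs from the pattern in more than $\delta^2kb\ge\delta^2\ell/(2w)$ places. This proves (iii). A match occurs exactly when $F(y)=1$, which proves (iv). □

### C.2 From bits to angles

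**Lemma 4 (Two laws on the circle).** *For each integer $p\ge2$ there are $c,C>0$ with the following property. For every integer $J\ge1$, there are probability measures $\lambda_0,\lambda_1$ on the circle that agree on trigonometric polynomials of degree at most $J$ and satisfy*

$$\|\sin\phi\|_{L^p(\lambda_0)},\ \|\sin\phi\|_{L^p(\lambda_1)}\le\frac CJ,\qquad\int|\sin\phi|\,d(\lambda_1-\lambda_0)\ge\frac cJ .$$

*Proof.* Let $Q$ be the probability density, relative to $d\phi/2\pi$ on $[-\pi,\pi]$, proportional to $(\sin(J\phi/2)/\sin(\phi/2))^{2p}$. As a power of the Fejér kernel, it has degree at most $pJ$ and nonnegative Fourier coefficients.

Before normalization this function is at most $\min\{J,\pi/|\phi|\}^{2p}$, and it is at least $(2J/\pi)^{2p}$ for $|\phi|\le\pi/J$. So the normalizer has order $J^{2p-1}$. It follows that $Q(0)\ge cJ$ and $\int|\phi|^pQ\,d\phi\le CJ^{-p}$.

Put $\Lambda=4pJ$. Give $\lambda_0$ the density $Q\cdot(1+\cos\Lambda\phi)$ and $\lambda_1$ the density $Q\cdot(1-\cos\Lambda\phi)$. All frequencies of $Q\cos\Lambda\phi$ exceed $J$ in absolute value. So these are probability measures that agree up to degree $J$. Both densities are at most $2Q$, which gives the $L^p$ bounds.

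The Fourier coefficient of $|\sin\phi|$ at $n$ is $-2/(\pi(n^2-1))$ for even $n$, and zero for odd $n$. Hence

$$\int|\sin\phi|\,d(\lambda_1-\lambda_0)=\frac4\pi\sum_{j\text{ even}}\frac{\hat Q(j)}{(\Lambda+j)^2-1}\ \ge\ \frac{Q(0)+Q(\pi)}{2\pi\Lambda^2}\ \ge\ \frac cJ.\qquad\square$$

Call $G$ a *normalized maximum of $m$ pieces* if $G(\theta)=\max_{j\le m}(o_j+\langle v_j,\theta\rangle)$, with $|o_j|\le1$ and $\|v_j\|\le1$ for all $j$.

**Lemma 5 (Two laws on the sphere).** *For $\gamma\in(0,1)$ there are $c>0$ and $C_3\ge1$ with the following property. Let $C_3\le d\le K$ and $d^\gamma\le\ell\le d$ be integers. For some $n\le C_3d$, there are probability measures $\nu_0,\nu_1$ on the unit sphere of $\mathbb R^n$ with equal moments up to order $2K$, and a normalized maximum $G$ of at most $e^{C_3\ell}$ pieces, such that*

$$\int G\,d(\nu_1-\nu_0)\ge c\sqrt{d\ell}/K .$$

*Proof.* Take the objects of Lemma 3. Take those of Lemma 4 with $p=\lceil4C_2/\gamma\rceil$ and $J=\lceil2K/(c_2d)\rceil\le CK/d$. Let $R$ be a large integer, to be chosen in terms of $\gamma$.

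Draw $z$ from $\pi_0$ or $\pi_1$. Given $z$, draw independent angles $\phi_{i,\sigma,h}$ for $i\le d$, $\sigma\in\{0,1\}$ and $h\le R$. The angle has law $\lambda_1$ if $z_i=\sigma$, and $\lambda_0$ otherwise. Let $\theta$ list the cosines and sines of all the angles, divided by $\sqrt{2Rd}$. It is a unit vector of dimension $n=4Rd$. Its two laws are $\nu_0$ and $\nu_1$.

*Step 1 (moments).* A monomial of degree at most $2K$ in $\theta$ is a product of trigonometric polynomials in separate angles. At most $2K/J\le c_2d$ factors have degree above $J$. The conditional means of the other factors do not depend on $z$. So the conditional mean of the monomial depends on at most $c_2d$ coordinates of $z$, and Lemma 3(ii) applies.

*Step 2 (the signal).* Let $e_1=\int|\sin\phi|\,d\lambda_1$ and $\tau=\int|\sin\phi|\,d(\lambda_1-\lambda_0)\ge c/J$. Define

$$Y_{i,\sigma}=\frac1R\sum_h|\sin\phi_{i,\sigma,h}|,\qquad
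\Gamma=\max\Big\{se_1-c_2\ell\tau,\ \ \max_{(S,z^*)}\sum_{i\in S}Y_{i,z^*_i}\Big\}.$$

Let $\bar\Gamma$ be the same expression with each $Y_{i,\sigma}$ replaced by its mean given $z$. That mean is $e_1$ if $z_i=\sigma$, and $e_1-\tau$ otherwise. By Lemma 3(iii), $\bar\Gamma$ equals $se_1$ when $z$ matches a pattern, and $se_1-c_2\ell\tau$ when it does not. By Lemma 3(iv), its expectation is larger by at least $c_2\ell\tau/2$ under $\pi_1$.

*Step 3 (the noise).* Put $\xi_i=\sum_\sigma|Y_{i,\sigma}-\mathbb E[Y_{i,\sigma}\mid z]|$. Then

$$|\Gamma-\bar\Gamma|\le\max_S\sum_{i\in S}\xi_i .$$

Condition on $z$. The $\xi_i$ are independent, with $\mathbb E\xi_i\le C/(J\sqrt R)$ and $\|\xi_i\|_{L^p}\le C/J$, where $C$ does not depend on $R$. The Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of $\sum_{i\in S}(\xi_i-\mathbb E\xi_i)$ by $C\sqrt\ell/J$. There are at most $d^{C_2}$ sets $S$, and $d^{C_2/p}\le\ell^{1/4}$. Hence

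$$\mathbb E|\Gamma-\bar\Gamma|\le\frac{C\ell}{J\sqrt R}+d^{C_2/p}\,\frac{C\sqrt\ell}{J}\le\frac{C\ell}J\big(R^{-1/2}+\ell^{-1/4}\big).$$

For $R$ and $d$ large this is at most $c_2\ell\tau/8$. So the expectation of $\Gamma$ is larger by at least $c_2\ell\tau/4\ge c\,\ell d/K$ under $\nu_1$.

*Step 4 (normalization).* Put $G=\Gamma/\sqrt{2d\ell}$. Write each absolute value as a maximum over a sign. This exhibits $\Gamma$ as a maximum of at most $1+d^{C_2}2^{(R+1)\ell}\le e^{C_3\ell}$ affine functions of $\theta$. One is a constant of absolute value at most $\ell$. The others are linear, with gradient norm $\sqrt{2ds}\le\sqrt{2d\ell}$. So $G$ is a normalized maximum with the stated gap. □

### C.3 From the sphere to task mixtures

**Lemma 6 (Embedding).** *Let $K\le t$ be a positive integer with $K=t$ or $K\ge\log3N$. Let $\nu_0,\nu_1$ be probability measures on the unit sphere of $\mathbb R^n$ with equal moments up to order $2K$. Let $G$ be a normalized maximum of at most $m$ pieces, with $\Delta=\int G\,d(\nu_1-\nu_0)>0$.*

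*If $T\ge4n$, there are $r\in\mathcal R(T,m)$ and populations $\mu_0,\mu_1$ with the same barycentre such that*

$$\Phi_{\mu_0}(r)-\Phi_{\mu_1}(r)\ge c\,\Delta\sqrt{K/t},$$

*with $c$ absolute. The two laws of the log are within $1/10$ in total variation, and they are identical if $K=t$. If $n=2$ and $G(\theta)=|\theta_2|$, the same holds for every $T\ge2$.*

*Proof.* Put $\rho=\sqrt{e^{-7}K/t}$, and let $U$ be Kashin's isometry. Use $4n$ tasks, labelled $(i,\pm)$ for $i\le2n$, and give any other tasks weight zero. Let $f_0$ be the unit vector with equal positive entries, and let $f_\theta$ have entries $\pm(U\theta)_i/\sqrt2$. These two vectors are orthonormal. So

$$\psi_\theta=\sqrt{1-\rho^2}\,f_0+\rho f_\theta$$

is a unit vector, and $\omega_\theta=\psi_\theta^2$ is a task mixture. Let $\mu_0,\mu_1$ be its laws under $\nu_0,\nu_1$. Their barycentres agree, because $\omega_\theta$ is quadratic in $\theta$.

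*Step 1 (the profile).* Expanding the squares,

$$\omega_\theta(i,+)-\omega_\theta(i,-)=2\rho\sqrt{1-\rho^2}\ \frac{(U\theta)_i}{\sqrt{2n}}.$$

On the range of $U$ with the $\ell_1$ norm, the functional $Ux\mapsto\kappa\sqrt{2n}\,\langle v_j,x\rangle$ has norm at most one. By the Hahn–Banach theorem it is represented by some $h_j\in[-1,1]^{2n}$. Put $\chi=2\kappa\rho\sqrt{1-\rho^2}\le1$, and define configurations by

$$a_j(i,\pm)=\tfrac12-\tfrac14\big(\chi o_j\pm h_{j,i}\big)\in[0,1].$$

Then $\langle a_j,\omega_\theta\rangle=\frac12-\frac\chi4(o_j+\langle v_j,\theta\rangle)$. So $r(\omega_\theta)=\frac12-\frac\chi4G(\theta)$, which gives the stated gap.

*Step 2 (the logs).* Given $\theta$, the law of a session is the entrywise square of $\Psi_\theta=\psi_\theta^{\otimes t}$. Expand $\Psi_\theta$ into $2^t$ orthogonal terms, and let $\Psi'_\theta$ keep those with at most $K$ factors $f_\theta$. Then $\|\Psi'_\theta\|\le1$ and

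$$\epsilon^2:=\|\Psi_\theta-\Psi'_\theta\|^2=\Pr[\mathrm{Bin}(t,\rho^2)>K]\le(et\rho^2/K)^K=e^{-6K}.$$

By Cauchy–Schwarz, the entrywise squares of $\Psi_\theta$ and $\Psi'_\theta$ differ by at most $2\epsilon$ in $\ell_1$. The squared entries of $\Psi'_\theta$ are polynomials in $\theta$ of degree at most $2K$, so they have equal means under $\nu_0$ and $\nu_1$. The two session laws are therefore within $2\epsilon$ in total variation.

If $K=t$, then $\epsilon=0$. Otherwise $K\ge\log 3N$, and the laws of the log are within $2N(3N)^{-3}<1/10$.

*Step 3 (two tasks).* Suppose $n=2$ and $G=|\theta_2|$. Start with four tasks $(i,\pm)$, $i=1,2$, and take $f_\theta(i,\pm)=\pm(\theta_2+(-1)^i\theta_1)/2$. This is a unit vector orthogonal to $f_0$ and linear in $\theta$, so Step 2 applies.

Now merge the tasks of equal sign. This preserves equality of barycentres and cannot increase total variation. The merged mixture has $\omega_+-\omega_-=2\rho\sqrt{1-\rho^2}\,\theta_2$. The two-configuration profile

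$$\min\{\omega_+,\omega_-\}=\tfrac12-\rho\sqrt{1-\rho^2}\,|\theta_2|$$

gives the stated gap. □

### C.4 Indistinguishable populations (Theorem 3)

Put

$$K=\min\{t,\lceil\max\{H,L\}\rceil\},\qquad u=\min\{T,K\},\qquad L'=\min\{L,t\}.$$

Then $1\le L'\le u$. Either $K=t$ or $K\ge\log3N$, and $K=t$ whenever $t\le\log3N$. Since $K\le2\max\{H,T\}$, we have $u/K\ge\frac12\min\{1,T/H\}$. Consequently

$$\sqrt{\frac Kt}\cdot\frac{\sqrt{uL'}}K=\sqrt{\frac{L'}t}\sqrt{\frac uK}\ \ge\ \frac B{\sqrt2}.$$

It therefore suffices to meet the hypotheses of Lemma 6 with $\Delta\ge c_A\sqrt{uL'}/K$.

We first check that $u\le2(L')^A$. If $L'$ equals $T$ or $t$, then $u\le L'$. Otherwise $L'=L=\log2m$, and (2) gives

$$u\le\max\{\min\{T,H\},\,L\}+1\le2L^A .$$

*Large $u$.* Take $\gamma=1/(2A)$ in Lemma 5, and put $d=\lfloor u/(4C_3)\rfloor$ and $\ell=\lfloor L'/(4C_3)\rfloor$. Since $L'\ge(u/2)^{1/A}$, there is $u_0$, depending only on $A$, such that $u\ge u_0$ implies $C_3\le d\le K$ and $d^\gamma\le\ell\le d$. Lemma 5 then gives $\Delta\ge c_A\sqrt{uL'}/K$. It uses $4n\le4C_3d\le T$ tasks and at most $e^{C_3\ell}\le(2m)^{1/4}\le m$ pieces, as Lemma 6 requires.

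*Small $u$.* If $u<u_0$, apply Lemma 4 with $p=2$ and $J=2K$. Take $\theta=(\cos\phi,\sin\phi)$ and $G=|\theta_2|$. Then $\Delta\ge c/K\ge(c/u_0)\sqrt{uL'}/K$, and the two-task case of Lemma 6 applies. □

### C.5 Smaller configuration sets (Proposition 2)

Apply Sherstov's theorem with $1-\eta=1/(1+2\gamma)$ and $M=\lceil C't^{1+2\gamma}\rceil$, where $C'$ is large enough that $q\ge2t$. Write inputs as $y\in\{-1,1\}^M$, with a true literal counting as $+1$, and put $\theta=y/\sqrt M$. The source distributions give two laws on the unit sphere with equal moments up to order $2t$.

For a term with $w'\le w$ literals, consider the sum of its literals minus $(w'-1)$, divided by $\sqrt{wM}$. This is an affine function of $\theta$ whose offset and gradient have size at most one. It equals $1/\sqrt{wM}$ when the term holds, and it is negative otherwise.

The maximum of these functions and zero is $G=F/\sqrt{wM}$. It has at most $(2M+1)^w+1$ pieces, and its gap is $\Delta\ge2/(3\sqrt{wM})\ge ct^{-1/2-\gamma}$. For $C$ large, the hypothesis $T,m\ge Ct^C$ lets us apply Lemma 6 with $K=t$. Comparing the resulting profile with a static system, as in the proof of Theorem 1(b), completes the proof. □
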